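\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\tZ}{\tilde{\bs{Z}}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bth}{\bs{\theta}^{\ast}}
\newcommand{\bpsi}{\bs{\psi}}
\allowdisplaybreaks

\begin{document}
\title{A Short Regret Analysis of Discounted Linear Thompson Sampling with Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recommender systems must learn from long feature vectors while user preferences drift. The policy D-LinTS-RP of Ghoorchian, Kortukov, and Maghsudi does so by combining random projection, discounting, and Thompson sampling. Their main theorem bounds its dynamic regret in terms of the reduced dimension $d$, with an unspecified constant. In this paper, we prove that bound in a few lines, with probability one and with the constant $4\sqrt{d/\log(2d)}$. The proof uses only the boundedness of the mean rewards. Nevertheless, the constant is optimal up to an absolute factor, however the policy is tuned. In particular, the theorem is false if its constant is required to be independent of $d$. We also give a short, self-contained proof of an explicit bound that does reflect learning. Its main step compares the sampled arm with the greedy arm, which removes the need for saturated arms and for a probability of optimism.
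\end{abstract}

\section{Introduction}
\label{sec:intro}
An online recommender chooses among many items, each described by many features, for users whose tastes change. Linear contextual bandits are a standard model of this task. Ghoorchian, Kortukov, and Maghsudi \cite{GKM} proposed the policy \texttt{D-LinTS-RP}, which compresses the features with a Gaussian matrix and runs discounted Thompson sampling on the result. Their regret analysis combines a projection inequality, a confidence ellipsoid, Gaussian concentration and anti-concentration, a partition of the arms, an elliptical potential bound, and a windowed estimate of the drift.

We show that their theorem needs none of these tools. The stated bound is never smaller than a multiple of $T\sqrt{\log(2d)/d}$, so it follows from the fact that the regret is at most $2T$. One might suspect that this argument gives away a dimension-dependent factor that a longer proof would save. We prove that no proof can save it.

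The stated bound therefore does not distinguish the policy from any other. For this reason, we also simplify the analysis of the policy itself. We obtain a corrected counterpart of the explicit inequality that ends the proof in \cite{GKM}. It yields sublinear regret when the contexts have low rank and the drift is slow.

We first fix the model and review earlier work. Section \ref{sec:strategy} recalls the policy, Section \ref{sec:analysis} states and discusses the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Problem Setting and Notations}
The arms form the set $\mathcal{A}=\{1,\dots,A\}$. In round $t\le T$, arm $a$ has a context $\bx_{a,t}\in\R^n$, which may be random. The agent plays an arm $a_t$ and receives
\begin{equation}
r_t=\bx_{a_t,t}^{\top}\bth_t+\eta_t .
\end{equation}
The parameters $\bth_t\in\R^n$ are fixed but unknown, and $\norm{\bx_{a,t}}_2,\norm{\bth_t}_2\le1$. The noise is $R$-subGaussian: given everything that precedes the reward $r_t$, the expectation of $e^{u\eta_t}$ is at most $e^{u^2R^2/2}$ for all $u\in\R$. The dynamic regret and the variation budget are
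\begin{equation}
\Reg(T)=\sum_{t=1}^{T}\Big(\max_{a}\bx_{a,t}^{\top}\bth_t-\bx_{a_t,t}^{\top}\bth_t\Big),
\qquad
B_T=\sum_{t=1}^{T-1}\norm{\bth_t-\bth_{t+1}}_2 .
\end{equation}
We write $\norm{\bs{y}}_{\bZ}=\sqrt{\bs{y}^{\top}\bZ\bs{y}}$ and $y^{+}=\max\{y,0\}$. By $Q(y)$ we denote the probability that a standard normal variable exceeds $y$. Logarithms are natural.

\subsection{Related Works}
Random projection is used for linear bandits in \texttt{CBRAP} \cite{YLK,Yu}. Kuzborskij et al.\ \cite{KCC} point out that it adds an error of order $d^{-1/2}$ to the regret bound of each round. This is the closest precursor of our Theorem \ref{thm:main}. Lattimore et al.\ \cite{LSW} show, using nearly orthogonal features, that a uniform model error can be amplified by a factor of about $\sqrt d$. Our second lower bound exhibits a related obstruction for the policy of \cite{GKM}. We know of no proof of the theorem of \cite{GKM} other than the argument given there.

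Discounted least squares underlies \texttt{D-LinUCB} \cite{RVC} and \texttt{D-LinTS} \cite{KT}, and the analysis in \cite{GKM} follows these works. Two of the inherited steps are known to need repair: the drift estimate \cite{TV} and the time-uniform confidence bound \cite{Wu}. We use neither. For the drift, we adapt the window-free telescoping argument of Wang et al.\ \cite{WZZ}. For the noise, we apply the method of mixtures \cite{APS} at one round at a time. The discounted potential bound is from \cite{RVC}, and the Cauchy--Schwarz treatment of model error is standard; see, e.g., \cite{Zan}. We include proofs of all these steps.

The classical analyses of linear Thompson sampling show that a sample is optimistic with constant probability. They then handle the other rounds through saturated arms \cite{AG,KT} or convexity \cite{AL}. A recent variant uses the Gaussian Poincar\'e inequality \cite{PAJ}. The simplest analysis that we know is by Kitamura et al.\ \cite{KLS}, where the expected size of the perturbation serves as a confidence bonus. To that end, they change the policy by taking the absolute value of the perturbation. Our Lemma \ref{lem:explore} shares the idea of an expected bonus and their use of Cauchy--Schwarz. The additional observation is that a comparison with the greedy arm makes the change of policy unnecessary.

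\section{Decision-Making Strategy}
\label{sec:strategy}
We study Algorithm 1 of \cite{GKM} without modification. Its inputs are $d<n$, $\lambda\ge1$, $\xi>0$, and $\gamma\in(0,1)$. It draws $\bP\in\R^{d\times n}$ with independent $\mathcal{N}(0,\kappa^2)$ entries, where $\kappa^2=1/d$ throughout, and sets $\bz_{a,t}=\bP\bx_{a,t}$. With $\bz_\tau=\bz_{a_\tau,\tau}$ and $w_{t,\tau}=\gamma^{t-1-\tau}$, its recursive updates maintain
\begin{equation}
\bZ_t=\lambda\bI+\sum_{\tau<t}w_{t,\tau}\bz_\tau\bz_\tau^{\top},\qquad
\tZ_t=\lambda\bI+\sum_{\tau<t}w_{t,\tau}^2\bz_\tau\bz_\tau^{\top},\qquad
\bs{b}_t=\sum_{\tau<t}w_{t,\tau}r_\tau\bz_\tau .
\end{equation}
In round $t$, it draws a fresh $\bW_t\sim\mathcal{N}(\bs{0},\xi^2\bI)$ and computes
\begin{equation}
\hat{\bpsi}_t=\bZ_t^{-1}\bs{b}_t,\qquad
\tilde{\bpsi}_t=\hat{\bpsi}_t+\bZ_t^{-1}\tZ_t^{1/2}\bW_t .
\end{equation}
It then plays an arm that maximizes $\bz_{a,t}^{\top}\tilde{\bpsi}_t$, with ties broken by a fixed rule. The expected regret $\E[\Reg(T)]$ is conditional on $\bP$, and probability statements about it refer to the draw of $\bP$.

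\section{Theoretical Analysis}
\label{sec:analysis}
For $\varepsilon\in(0,1)$, let
\begin{equation}
\label{eq:Phi}
\Phi=\frac{\log(T)B_T}{1-\gamma}+\exp(-d\varepsilon^2)+\varepsilon\Big(1+\sqrt{\frac dT\log A}\Big),
\qquad
\varepsilon_d=\sqrt{\frac{\log(2d)}{d}} .
\end{equation}
Theorem 1 of \cite{GKM} asserts that $\E[\Reg(T)]=O(T\Phi)$ with probability $1-2\exp(-d\varepsilon^2/8)$. It also quantifies over a parameter $\delta$, which does not occur in the conclusion. It does not say what the hidden constant may depend on. We prove the following explicit form.

\begin{theorem}
\label{thm:main}
For all $\varepsilon\in(0,1)$, $\lambda\ge1$, $\xi>0$, $\gamma\in(0,1)$, and $T\ge1$, with probability one, D-LinTS-RP satisfies
\begin{equation}
\E[\Reg(T)]\le\frac{4}{\varepsilon_d}\,T\Phi .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The constant depends on $d$ alone, so the bound remains free of the original dimension $n$. The next theorem shows that the dependence on $d$ is necessary.

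\begin{theorem}
\label{thm:lower}
Let $d\ge100$. There are two instances with fixed contexts, $R=0$, and $B_T=0$ that have the following properties.
\begin{enumerate}
\item[(i)] The first has $A=2$. Almost surely, $\E[\Reg(T)]\ge2T\,Q\big(\frac{1}{\xi(1-\gamma)}\big)$ for all $T,\lambda,\xi,\gamma$.
\item[(ii)] The second has $\log A\le55d$. With probability at least $1-4e^{-d/2}$, the projected contexts and the projected parameter have norm at most $9$, and $\E[\Reg(T)]=T$ for all $T,\lambda,\xi,\gamma$.
\end{enumerate}
Consequently, let $\varepsilon=4\varepsilon_d$ and $T\ge55d^2$. If, for some tuning, $\E[\Reg(T)]\le CT\Phi$ holds on the second instance with probability at least $1-2\exp(-d\varepsilon^2/8)$, then $C\ge1/(9\varepsilon_d)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

These results settle both readings of the $O(\cdot)$ in \cite{GKM}. If the constant may depend on $d$, Theorem \ref{thm:main} proves the claim, and its constant is within a factor $36$ of the best possible for $d\ge100$. If the constant must be independent of $d$, we do not prove the claim, because it is false. It remains false for arbitrarily large $T$, and when the constant may depend on $R$, $\lambda$, $\gamma$, and bounds on the projected norms.

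The two instances correspond to two steps in \cite{GKM}. First, the sum of the confidence widths is bounded there by $\sqrt{\zeta T}$, where $\zeta$ bounds their \emph{average} square. Cauchy--Schwarz gives $T\sqrt\zeta$ instead, and part (i) shows that this cost of forgetting is real. Second, a projection inequality for one pair of vectors is applied to all arms and rounds with the same failure probability. Part (ii) shows that, with many arms, the projection can hide the best arm entirely.

We now give a bound that accounts for both costs.

\begin{theorem}
\label{thm:explicit}
Fix $\bP$. Suppose that, almost surely, all $\bz_{a,t}$ lie in a fixed subspace of dimension $k\ge1$ and have norm at most $L_z$. Suppose also that there are fixed vectors $\bpsi_t\in\R^d$ with $\norm{\bpsi_t}_2\le L_\psi$ such that, almost surely,
\begin{equation}
\label{eq:rho}
|\bx_{a,\tau}^{\top}\bth_t-\bz_{a,\tau}^{\top}\bpsi_t|\le\rho,\qquad a\in\mathcal{A},\ \tau\le t\le T .
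\end{equation}
Let
\begin{equation}
H=k\log\Big(1+\frac{L_z^2}{k\lambda(1-\gamma)}\Big),\qquad
\alpha=R\sqrt{2\log T+H}+\sqrt\lambda L_\psi+\rho\sqrt T .
\end{equation}
If $\xi\ge\sqrt{2\pi}\,\alpha$, then
\begin{align}
\E[\Reg(T)]\le{}&5\xi\sqrt{T\log(2A)\Big(1+\frac{L_z^2}{\lambda}\Big)\Big(kT\log\frac1\gamma+H\Big)}\nonumber\\
&+\frac{2L_zB_T}{\sqrt{\lambda(1-\gamma)}}\min\Big\{T,\frac{2}{1-\gamma}\Big\}+2\rho T+2 .
\label{eq:explicit}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:explicit}.
\end{proof}

The condition on $\xi$ permits the rule $\xi^2=14\alpha^2$ of \cite{GKM}, with our radius $\alpha$ in place of theirs. Their analysis corresponds to the choices $k=d$, $\bpsi_t=\bP\bth_t$, and $\rho=\varepsilon$. For $\gamma\le1-1/T$, the first term of (\ref{eq:explicit}) is then at least $\varepsilon\sqrt d\,T$, which is the amplification studied in \cite{LSW}. Theorem \ref{thm:lower}(ii) shows that a useful guarantee needs some further assumption. Low rank is one such assumption.

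\begin{corollary}
\label{cor:rank}
Suppose that all contexts lie in a fixed subspace of $\R^n$ of dimension $1\le k\le d/16$. With probability at least $1-2e^{-d/8}$, Theorem \ref{thm:explicit} applies with $\rho=0$, $L_z=2$, and $L_\psi=4$. On this event, if $T\ge2$ and $B_T\le T/4$, the choices $\lambda=1$, $\xi=\sqrt{2\pi}\,\alpha$, and $1-\gamma=\max\{1/T,\sqrt{B_T/(kT)}\}$ give
\begin{equation}
\label{eq:rate}
\E[\Reg(T)]\le C(1+R)\log(T)\sqrt{\log(2A)}\,\Big(k\sqrt T+k^{3/4}B_T^{1/4}T^{3/4}\Big),
\end{equation}
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

Up to logarithms, this is the rate of \cite{WZZ} in dimension $k$. The tuning uses $k$ and $B_T$, but not the subspace.

\section{Conclusion}
\label{sec:conclusion}
The regret bound of \cite{GKM} follows from the boundedness of the mean rewards, and this argument already gives the best possible order of its constant. A guarantee that reflects learning must pay for forgetting and for the distortion caused by the projection. We proved one such guarantee from a comparison with the greedy arm, one error decomposition, and one determinant recursion. The comparison uses no linear structure, so it also applies to other policies that maximize Gaussian-perturbed estimates.

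\section{Appendix}

\subsection{Notations}
Let $\mathcal{F}_t$ be the $\sigma$-algebra generated by $\bP$, the first $t-1$ rounds, and the contexts of round $t$. Write $\E_t=\E[\,\cdot\mid\mathcal{F}_t]$ and $\bx_\tau=\bx_{a_\tau,\tau}$. For Theorem \ref{thm:explicit}, we use
\begin{equation}
s_{a,t}=\norm{\bZ_t^{-1}\bz_{a,t}}_{\tZ_t},\qquad
c_p=\norm{\bth_p-\bth_{p+1}}_2,\qquad
D_t=\frac{L_z}{\sqrt{\lambda(1-\gamma)}}\sum_{p<t}\gamma^{(t-1-p)/2}c_p .
\end{equation}

\subsection{Auxiliary Results}
We quote one result. It is needed only for Theorem \ref{thm:lower}(ii) and Corollary \ref{cor:rank}.

\begin{lemma}[{\cite[Theorem II.13]{DS}}]
\label{lem:sv}
Consider an $N\times m$ matrix with independent standard normal entries, where $N\ge m$. For each $u>0$, with probability at least $1-2e^{-u^2/2}$, all its singular values lie in $[\sqrt N-\sqrt m-u,\ \sqrt N+\sqrt m+u]$.
\end{lemma}

\subsection{Main Results}

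\subsubsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
Either $\varepsilon\ge\varepsilon_d/2$, or
\[
\exp(-d\varepsilon^2)\ge(2d)^{-1/4}\ge\varepsilon_d/2,
\]
where the last step is the inequality $\log(2d)\le2\sqrt{2d}$. All terms of $\Phi$ are nonnegative, so $\Phi\ge\varepsilon_d/2$ in both cases. The mean rewards lie in $[-1,1]$. Hence $\Reg(T)\le2T\le4T\Phi/\varepsilon_d$ on every sample path.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
\begin{proof}
In both instances, $\eta_t=0$ and $\bth_t=\bs{e}_1$, the first coordinate vector.

(i) Take $n=d+1$ and the contexts $\pm\bs{e}_1$. Almost surely, $\bz=\bP\bs{e}_1\ne\bs{0}$. Whichever arms are played, $r_\tau\bz_\tau=\bz$ and $\bz_\tau\bz_\tau^{\top}=\bz\bz^{\top}$. Thus $\bz$ is an eigenvector of $\bZ_t$, and $\bz^{\top}\tilde{\bpsi}_t$ is a positive multiple of
\[
\bz^{\top}\bs{b}_t+\bz^{\top}\tZ_t^{1/2}\bW_t .
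\]
For $t=1$, this is a nondegenerate centered Gaussian variable. For $t\ge2$, it is Gaussian with mean in $[0,\norm{\bz}_2^2/(1-\gamma)]$ and standard deviation at least $\xi\norm{\bz}_2^2$. In each round it is therefore negative with probability at least $Q(1/(\xi(1-\gamma)))$, and the regret of that round is then $2$.

(ii) Let $\mathcal{U}$ be a maximal set of unit vectors in $\R^{49d}$ with pairwise distances greater than $1$. The balls of radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$, so $|\mathcal{U}|\le3^{49d}$. By maximality, every unit vector is within distance $1$ of $\mathcal{U}$. Therefore,
\begin{equation}
\label{eq:net}
\max_{\bu\in\mathcal{U}}\bu^{\top}\bs{y}\ge\tfrac12\norm{\bs{y}}_2,\qquad \bs{y}\in\R^{49d}.
\end{equation}
Take $n=49d+1$. The contexts are $\bs{e}_1$, with reward $1$, and $(0,\bu)$ for $\bu\in\mathcal{U}$, with reward $0$. Then $\log A\le\log(3^{49d}+1)\le55d$.

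Write $\bP=[\,\bz\ \ \bs{G}\,]$, where $\bz$ is the first column. Apply Lemma \ref{lem:sv} with $u=\sqrt d$ to $\sqrt d\,\bz$ and to $\sqrt d\,\bs{G}^{\top}$. With probability at least $1-4e^{-d/2}$, we have $\norm{\bz}_2\le2.1$ and all singular values of $\bs{G}^{\top}$ lie in $[5,9]$. This gives the norm bounds. Moreover, by (\ref{eq:net}), every $\bpsi\ne\bs{0}$ satisfies
\[
\max_{\bu\in\mathcal{U}}(\bs{G}\bu)^{\top}\bpsi\ge\tfrac12\norm{\bs{G}^{\top}\bpsi}_2\ge2.5\norm{\bpsi}_2>\bz^{\top}\bpsi .
\]
Since $\tilde{\bpsi}_t\ne\bs{0}$ almost surely, the best arm is never played, and $\E[\Reg(T)]=T$.

Finally, $\varepsilon=4\varepsilon_d$ lies in $(0,1)$ for $d\ge100$, and $2\exp(-d\varepsilon^2/8)=1/(2d^2)$. Since $1/(2d^2)+4e^{-d/2}<1$, some $\bP$ satisfies both the assumed bound and the conclusion of (ii). For $T\ge55d^2$, we have $\Phi\le(2d)^{-16}+8\varepsilon_d\le9\varepsilon_d$. Hence $T\le9C\varepsilon_dT$.
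\end{proof}

\subsubsection{Proof of Theorem \ref{thm:explicit}}
\label{app:explicit}
We begin with two lemmas. The first contains the entire analysis of exploration.

\begin{lemma}
\label{lem:explore}
Let $Y_a\sim\mathcal{N}(0,\sigma_a^2)$, $a\in\mathcal{A}$, with arbitrary dependence. Let $m_a$, $\mu_a$, and $b$ be numbers such that $|m_a-\mu_a|\le\sigma_a/\sqrt{2\pi}+b$ for all $a$. If the random index $J$ maximizes $m_a+Y_a$, then
\begin{equation}
\max_a\mu_a-\E[\mu_J]\le2b+5\sqrt{\log(2A)\,\E[\sigma_J^2]} .
\end{equation}
\end{lemma}
\begin{proof}
Let $g$ be a greedy arm, that is, a maximizer of $m_a$. For every $a$,
\begin{equation}
\label{eq:greedy}
m_a+Y_a^{+}=\max\{m_a,\,m_a+Y_a\}\le\max\{m_g,\,m_J+Y_J\}\le m_g+Y_J^{+}.
\end{equation}
Therefore,
\[
\mu_a-b\stackrel{(a)}{\le}m_a+\E[Y_a^{+}]
\stackrel{(b)}{\le}m_g+\E[Y_J^{+}]
\stackrel{(c)}{\le}\E[m_J+2Y_J^{+}]
\le\E\Big[\mu_J+b+\frac{\sigma_J}{\sqrt{2\pi}}+2Y_J^{+}\Big],
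\]
where $(a)$ uses $\E[Y_a^{+}]=\sigma_a/\sqrt{2\pi}$, $(b)$ is (\ref{eq:greedy}), and $(c)$ uses $m_g=\E[m_g+Y_g]\le\E[m_J+Y_J]$.

Let $\Gamma=\max_a|Y_a|/\sigma_a$, with $0/0=0$. Jensen's inequality gives $e^{\E[\Gamma^2]/4}\le\E[e^{\Gamma^2/4}]\le\sqrt2A$, so $\E[\Gamma^2]\le4\log(2A)$. By Cauchy--Schwarz,
\[
2\E[Y_J^{+}]\le2\E[\Gamma\sigma_J]\le4\sqrt{\log(2A)\,\E[\sigma_J^2]} .
\]
The claim follows because $\E[\sigma_J]\le\sqrt{\E[\sigma_J^2]}$ and $1/(2\pi)\le\log(2A)$.
\end{proof}

From now on, we assume the hypotheses of Theorem \ref{thm:explicit}. The matrix $\bZ_t-\lambda\bI$ has rank at most $k$ and trace at most $L_z^2/(1-\gamma)$. Since $\tZ_t\preceq\bZ_t$, the AM--GM inequality gives
\begin{equation}
\label{eq:det}
\log\det(\tZ_t/\lambda)\le\log\det(\bZ_t/\lambda)\le H,\qquad t\le T+1 .
\end{equation}

\begin{lemma}
\label{lem:estimate}
For each $t\le T$, there is an event in $\mathcal{F}_t$ of probability at least $1-1/T$ on which
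\begin{equation}
|\bz_{a,t}^{\top}\hat{\bpsi}_t-\bx_{a,t}^{\top}\bth_t|\le\alpha s_{a,t}+\rho+D_t,\qquad a\in\mathcal{A}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$, and write $w_\tau=w_{t,\tau}$ and $\bM=\sum_{\tau<t}w_\tau\eta_\tau\bz_\tau$. The event is
\begin{equation}
\label{eq:noise}
\norm{\bM}_{\tZ_t^{-1}}\le R\sqrt{2\log T+H}.
\end{equation}
If $R=0$, it holds almost surely. If $R>0$, successive conditioning shows that, for each $\bu\in\R^d$,
\[
\E\exp\Big(\frac{\bu^{\top}\bM}{R}-\frac12\sum_{\tau<t}w_\tau^2(\bu^{\top}\bz_\tau)^2\Big)\le1 .
\]
Integrating over $\bu\sim\mathcal{N}(\bs{0},\bI/\lambda)$ and completing the square gives
\[
\E\Big[\det(\tZ_t/\lambda)^{-1/2}\exp\big(\norm{\bM}_{\tZ_t^{-1}}^2/(2R^2)\big)\Big]\le1 .
\]
By Markov's inequality and (\ref{eq:det}), the event (\ref{eq:noise}) has probability at least $1-1/T$.

Now fix $a$. Put $\bv=\bZ_t^{-1}\bz_{a,t}$ and $y_\tau=\bv^{\top}\bz_\tau$, so that
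\begin{equation}
\label{eq:squares}
\lambda\norm{\bv}_2^2+\sum_{\tau<t}w_\tau^2y_\tau^2=s_{a,t}^2,
\qquad
\sum_{\tau<t}w_\tau y_\tau^2\le\norm{\bz_{a,t}}_{\bZ_t^{-1}}^2\le\frac{L_z^2}{\lambda}.
\end{equation}
With $h_\tau=\bx_\tau^{\top}\bth_t-\bz_\tau^{\top}\bpsi_t\in[-\rho,\rho]$, expanding $\bv^{\top}(\bs{b}_t-\bZ_t\bpsi_t)$ gives
\[
\bz_{a,t}^{\top}(\hat{\bpsi}_t-\bpsi_t)
=\bv^{\top}\bM-\lambda\bv^{\top}\bpsi_t+\sum_{\tau<t}w_\tau y_\tau h_\tau
+\sum_{\tau<t}w_\tau y_\tau\,\bx_\tau^{\top}(\bth_\tau-\bth_t).
\]
By Cauchy--Schwarz and (\ref{eq:squares}), the first three terms have absolute values at most $s_{a,t}\norm{\bM}_{\tZ_t^{-1}}$, $s_{a,t}\sqrt\lambda L_\psi$, and $s_{a,t}\rho\sqrt T$. On the event (\ref{eq:noise}), these sum to at most $\alpha s_{a,t}$. Since $\norm{\bth_\tau-\bth_t}_2\le\sum_{p=\tau}^{t-1}c_p$, the last term has absolute value at most
\[
\sum_{p<t}c_p\sum_{\tau\le p}w_\tau|y_\tau|
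\stackrel{(a)}{\le}\frac{L_z}{\sqrt\lambda}\sum_{p<t}c_p\Big(\sum_{\tau\le p}w_\tau\Big)^{1/2}
\stackrel{(b)}{\le}D_t,
\]
where $(a)$ uses Cauchy--Schwarz and (\ref{eq:squares}), and $(b)$ uses $\sum_{\tau\le p}w_\tau\le\gamma^{t-1-p}/(1-\gamma)$. By (\ref{eq:rho}), replacing $\bz_{a,t}^{\top}\bpsi_t$ with $\bx_{a,t}^{\top}\bth_t$ adds at most $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Given $\mathcal{F}_t$, the policy maximizes $m_a+Y_a$, where $m_a=\bz_{a,t}^{\top}\hat{\bpsi}_t$ and $Y_a\sim\mathcal{N}(0,\xi^2s_{a,t}^2)$. Recall that $\alpha\le\xi/\sqrt{2\pi}$. On the event of Lemma \ref{lem:estimate}, we may thus apply Lemma \ref{lem:explore} with $\mu_a=\bx_{a,t}^{\top}\bth_t$ and $b=\rho+D_t$. The complement of that event contributes at most $2/T$ to the expected regret of round $t$. Summing over $t$ and using concavity of the square root, we obtain
\begin{equation}
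\label{eq:sum}
\E[\Reg(T)]\le2+2\rho T+2\sum_{t=1}^{T}D_t+5\xi\sqrt{T\log(2A)\,\E\sum_{t=1}^{T}s_{a_t,t}^2}.
\end{equation}
Since $\sum_{j=0}^{T-1}\gamma^{j/2}\le\min\{T,2/(1-\gamma)\}$, the term $2\sum_tD_t$ is at most the second term of (\ref{eq:explicit}).

For the widths, let $q_t=\norm{\bz_t}_{\bZ_t^{-1}}^2\le L_z^2/\lambda$. From $\tZ_t\preceq\bZ_t$ and $q\le(1+q)\log(1+q)$, we get
\[
s_{a_t,t}^2\le q_t\le(1+L_z^2/\lambda)\log(1+q_t).
\]
Moreover, $\bZ_{t+1}=\gamma\bZ_t+\bz_t\bz_t^{\top}+(1-\gamma)\lambda\bI\succeq\gamma(\bZ_t+\bz_t\bz_t^{\top})$. Each $\bZ_t$ preserves the given $k$-dimensional subspace and equals $\lambda\bI$ on its orthogonal complement. Taking determinants on that subspace yields
\[
\log(1+q_t)\le k\log(1/\gamma)+\log\det\bZ_{t+1}-\log\det\bZ_t .
\]
We sum over $t$ and use (\ref{eq:det}) to get $\sum_t\log(1+q_t)\le kT\log(1/\gamma)+H$. Substituting into (\ref{eq:sum}) proves (\ref{eq:explicit}).
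\end{proof}

\subsubsection{Proof of Corollary \ref{cor:rank}}
\label{app:rank}
\begin{proof}
Let the columns of $\bs{U}\in\R^{n\times k}$ be an orthonormal basis of the subspace, and let $\bs{K}=\bP\bs{U}$. The entries of $\sqrt d\,\bs{K}$ are independent standard normal variables. By Lemma \ref{lem:sv} with $u=\sqrt d/2$, the singular values of $\bs{K}$ lie in $[1/4,7/4]$ with probability at least $1-2e^{-d/8}$. On this event, the projected contexts lie in the range of $\bs{K}$ and have norm at most $2$. The vector
\[
\bpsi_t=\bs{K}(\bs{K}^{\top}\bs{K})^{-1}\bs{U}^{\top}\bth_t
\]
has norm at most $4$ and satisfies $(\bP\bx)^{\top}\bpsi_t=\bx^{\top}\bth_t$ for every $\bx$ in the subspace. This proves the first claim.

The stated tuning has $1/T\le1-\gamma\le1/2$. Hence $H\le k\log(1+4T)$ and $\log(1/\gamma)\le2(1-\gamma)$. Up to an absolute factor, (\ref{eq:explicit}) is then at most
\[
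(1+R)\log(T)\sqrt{\log(2A)}\;kT\sqrt{1-\gamma}+B_T(1-\gamma)^{-3/2}.
\]
Inserting the value of $1-\gamma$ gives (\ref{eq:rate}).
\end{proof}

\end{document}
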